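# Optimal Regret for Decentralized Two-Sided Bandit Learning in Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study matching markets in which $N$ players and $K\ge N$ arms all learn their preferences from rewards, and each player sees only her own outcomes. Zhang and Fang [2024] obtained $O(K(1+RD^2)\log T/\Delta^2)$ player-optimal stable regret, where $\Delta$ is the players' minimum gap and $R,D$ describe how quickly the arms learn. Under the same assumptions, we show that the optimal rate is
$$\Theta\Big(\big(N+\tfrac Kh+RD^2(N+m)\big)\frac{\log T}{\Delta^2}\Big).$$
Here $h$ is the size of the smallest group of players that every arm ranks on top, and $m$ is the number of arms needed to connect all players through rejections. Our algorithm knows neither parameter. Most profiles of arm rankings have $h=N$ and $m\le3$. For constant $R$ and $D$, the factor $K$ then falls to $N+K/N$, which can be of order $\sqrt K$. The term $K/N$ is unavoidable even if arms follow their empirical leaders and players share all observations. Two-sided learning is therefore strictly harder than one-sided learning.

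## 1 INTRODUCTION

Participants in labor and service markets often discover whom they prefer only by working together. Matching bandits model this process: players repeatedly propose to arms, each arm accepts one proposal, and matched participants receive noisy rewards. The usual target is the player-optimal stable matching of Gale and Shapley [1962].

When arms also learn, a rejection may reflect an arm's inexperience. Zhang and Fang [2024] addressed this difficulty without prescribing the arms' algorithm. They assume that an arm chooses correctly once it has enough samples of every player, and that arms' gaps are at least players' gaps divided by a known $D$. Their algorithm samples every player–arm pair equally, so its regret is proportional to $K\log T/\Delta^2$. In one-sided learning, $K$ has since been removed from the leading term [Kong et al., 2024, Wang and Li, 2025]. We ask how far it can be removed when both sides learn.

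We answer this question up to constant factors. Besides the cost $N\log T/\Delta^2$ of learning their own preferences, the players pay two costs.

- They must certify how much experience the arms need. A group of $h$ players who can signal to each other can share this work, at a cost of $(K/h)\log T/\Delta^2$ each.
- They must supply that experience. Only $O(N+m)$ arms need it, at a cost of $RD^2\log T/\Delta^2$ per arm.

Theorem 1 attains the sum of these costs, up to a term independent of $T$. It uses no observation of other players, no cooperation from the arms and no restriction on preferences. Theorem 2 shows that every term is necessary. In particular, the earlier bound is optimal in the extreme case $(h,m)=(1,K)$, so any improvement must depend on the market. Theorem 3 shows that the term $K/N$ persists for empirical-leader arms.

### 1.1 RELATED WORK

Das and Kamenica [2005] introduced bandit learning in matching markets, and Liu et al. [2020] began its regret analysis. When arms know their preferences, Zhang et al. [2022] and Kong and Li [2023] obtain $O(K\log T/\Delta^2)$ player-optimal regret. Kong et al. [2024] remove $K$ from the leading term. For globally ranked players, Wang and Li [2025] match the lower bound of Sankararaman et al. [2021].

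For two-sided learning, the closest work is Zhang and Fang [2024], whose model we use. Pagare and Ghosh [2024] and Basu [2025] obtain logarithmic regret with a shared signal and a prescribed arm protocol. Chen et al. [2026] allow arrivals and departures, also with a prescribed arm protocol. Athanasopoulos et al. [2026] study identification, and Liu et al. [2026] study pairwise feedback. To our knowledge, no earlier bound in our model has a leading coefficient sublinear in $K$.

Table 1: Leading terms of stable regret bounds.

| | Assumptions | Regret |
|---|---|---|
| Zhang et al. [2022] | one-sided | $O(K\log T/\Delta^2)$ |
| Kong et al. [2024] | one-sided, observation | $O(N^2\log T/\Delta^2+K\log T/\Delta)$ |
| Wang and Li [2025] | one-sided, globally ranked | $O(N\log T/\Delta^2+K\log T/\Delta)$ |
| Pagare and Ghosh [2024] | two-sided, blackboard, arm protocol | $O(K\log T/\Delta_*^2)$ |
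| Basu [2025] | two-sided, shared flags, arm protocol | $O(K\log T/\Delta_{\mathcal A}^2)$, pessimal |
| Chen et al. [2026] | two-sided, dynamic, arm protocol | $O(K^4\log T/\Delta_*^2)$ |
| Zhang and Fang [2024] | two-sided, rational arms | $O(K(1+RD^2)\log T/\Delta^2)$ |
| **This paper** | same as the previous row | $\Theta((N+K/h+RD^2(N+m))\log T/\Delta^2)$ |

*$\Delta_*$ is the minimum gap over both sides, and $\Delta_{\mathcal A}$ is Basu's admissible gap. Some papers take gaps only among a player's top arms.*

We borrow several tools.

- Index assignment, the influence relation and the early exit of high-priority players follow Sankararaman et al. [2021], Zhang et al. [2022] and Zhang and Fang [2024].
- Signaling through collisions appears in Boursier and Perchet [2019], and we pipeline messages as in Topkis [1985].
- Players' own exploration combines successive elimination [Even-Dar et al., 2006] with random arm choices [Rosenski et al., 2016].
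- We combine independent tests by counting those that pass, as in Wilkinson [1951].
- The counting in Lemma 8 is related to that of Asinowski et al. [2016] for house allocation.

## 2 MODEL

There are $N\ge2$ players, $K\ge N$ arms and $T\ge K$ rounds. Write $[n]=\{1,\dots,n\}$. Player $j$ has an unknown utility $u_{jk}\in[0,1]$ for arm $k$, and arm $k$ has an unknown utility $u^a_{kj}\in[0,1]$ for player $j$. Define
$$\Delta_j=\min_{k\ne k'}|u_{jk}-u_{jk'}|,\qquad \Delta=\min_j\Delta_j,\qquad \Delta^a=\min_k\min_{j\ne j'}|u^a_{kj}-u^a_{kj'}|.$$
All gaps are positive. Since $\Delta\le1/(K-1)$, we have $N\le K\le2/\Delta$. Following Zhang and Fang [2024], we assume
$$D\Delta^a\ge\Delta_j\quad\text{for every player }j.\tag{1}$$

In each round every player pulls an arm, and every pulled arm accepts one of its candidates. The two members of a matched pair receive 1-subgaussian rewards whose means are their utilities. Rewards are drawn independently from fixed distributions, and unmatched participants receive zero.

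A player observes only her own acceptance and reward. Players know $N,K,T,D$, the arm labels and the constant $R$ defined below. They may randomize privately.

### 2.1 REGRET FOR PLAYERS AND ARMS

A matching is stable if no player and arm both prefer each other to their assignments. Let $\mu$ be the player-optimal stable matching, which is also arm-pessimal. With $X_j(t)$ and $X^a_k(t)$ denoting the rewards in round $t$, define
$$\overline R_j(T)=Tu_{j\mu(j)}-\mathbb E\sum_{t\le T}X_j(t),\qquad \underline R^a_k(T)=Tu^a_{k\mu^{-1}(k)}-\mathbb E\sum_{t\le T}X^a_k(t).$$
The benchmark is zero for an arm that $\mu$ leaves unmatched.

### 2.2 ARMS' STRATEGIES

Let $\tau=R\log T/(\Delta^a)^2$. An arm is *trained* once it has been matched at least $\tau$ times with every player. Let $\mathcal E^a$ be the event that, throughout the horizon, each empirical mean that an arm forms from $n\ge1$ matches with a player has error less than $2\sqrt{\log T/n}$.

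**Definition 1** (Rational arms [Zhang and Fang, 2024]). *An arm's strategy is $R$-rational if, on $\mathcal E^a$, the arm accepts its most preferred candidate whenever it is trained.*

An untrained arm may choose arbitrarily. Following the empirical leader is 16-rational.

### 2.3 INFLUENCE AMONG PLAYERS

For a nonempty set $A$ of arms, let $G(A)$ be the directed graph on the players with an edge $i\to j$ if some arm in $A$ prefers $i$ to $j$. We call $i$ *upstream* of $j$ if there is a path, possibly empty, from $i$ to $j$.

Any two players are joined by an edge, so the strongly connected components are linearly ordered. The first component is the *top tier*. Its members are upstream of everyone, and nobody outside it is upstream of them. Equivalently, it is the smallest nonempty set of players that every arm in $A$ ranks above all other players.

**Definition 2.** *The top-tier size $h$ is the size of the top tier of $G([K])$. The connectivity index $m$ is the least $x$ for which $G([x])$ is strongly connected, and is $K$ if there is no such $x$.*

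Globally ranked players give $(h,m)=(1,K)$. For independent uniformly random rankings, $G([x])$ fails to be strongly connected with probability at most $\sum_{i=1}^{N-1}\binom Ni^{1-x}\le N^{2-x}$. Thus, for $K\ge3$, we have $h=N$ and $m\le3$ with probability at least $1-1/N$.

## 3 POOLED ETC ALGORITHM

### 3.1 CHALLENGES AND SOLUTIONS

The first challenge is that players do not know $\tau$. By (1), a lower bound on any one $\Delta_j$ gives an upper bound on $\tau$. A single player needs about $K\log T/\Delta^2$ rounds to certify such a bound. We instead let $q$ players run tests with error probability about $T^{-3/q}$ each. Their joint conclusion is wrong only if all $q$ tests are wrong, so each player does a $1/q$ share of the work.

Pooling the tests requires communication through arms that may still be untrained. We use a code in which an arm's mistake can erase a message but cannot alter it. Any evidence that a player receives is then valid. Sufficient evidence also proves that the communication arms are trained, so one further exchange produces agreement.

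The last challenge is to choose which other arms to train. Deferred acceptance visits only $N$ arms, but it reveals them sequentially. Training them one at a time can take $N^2\tau$ rounds. A shortlist based on players' preferences alone can require order $N\log N$ arms [Asinowski et al., 2016]. We train at most $2N$ arms in $O(\log N)$ batches. Players share the waiting, so that each player's waiting cost decreases geometrically across batches.

### 3.2 POOLED ETC

The algorithm has an integer parameter $\lambda\ge2$. Let
$$L=\lfloor\log_2N\rfloor+1,\qquad \mathcal M=\{2^i\lambda N:\ i\ge0,\ 2^i\lambda N<K\}.$$
A *width* $M\in\mathcal M\cup\{K\}$ specifies the communication arms $[M]$. Epoch $r$ of Phase 2 uses $n=2^rN^2\lceil\log_2K\rceil$, the budget $B=B_r=Kn$, and
$$d(M)=\Big\lfloor\frac BM\Big\rfloor,\qquad \theta(M)=D\sqrt{\frac{R\log T}{d(M)}},\qquad s(q)=2\sqrt{\frac{\log(2N)+(3\log T)/q}{n}}.$$
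The function $\theta$ is nondecreasing, $s$ is decreasing, and
$$\theta(M)\le D\Delta^a\iff d(M)\ge\tau.\tag{2}$$

**Algorithm 1: Pooled ETC (for one player)**

*Phase 1: Index Assignment.* This phase lasts $N$ rounds. Pull arm 1 until accepted, and arm 2 afterwards. Take the round of acceptance at arm 1 as your index $j$.

*Phase 2: Certification.* For epochs $r=1,2,\dots$:

1. Run ROUND-ROBIN$(K)$. Let $g_j$ be the smallest distance between two of the $K$ empirical means from this run.
2. Let $q_j$ be the least $q\in[N]$ with $g_j\ge\theta(K)+s(q)$, or $N+1$ if there is none. If VOTE$(K,q_j)$ passes, enter Phase 3 with width $K$. Otherwise, if $\mathcal M$ is empty, start the next epoch.
3. Let $M_j$ be the largest $M\in\mathcal M$ with $g_j\ge2\theta(M)$, or $\lambda N$ if there is none. Run ROUND-ROBIN$(M_j)$.
4. Run GOSSIP$([N],[K],M_j)$, and let $M'_j$ be the smallest value held. Run ROUND-ROBIN$(M'_j)$.
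5. For each $M\in\mathcal M$ in increasing order, set $q_j=N$ if $M'_j=M$ and $g_j\ge\theta(M)+s(N)$, and $q_j=N+1$ otherwise. If VOTE$(M,q_j)$ passes, enter Phase 3 with width $M$.

*Phase 3: Matching.* Keep the final width $M$ and $d=d(M)$. Set $P=[N]$ and $A=[K]$. For $e=1,2,\dots$:

6. Run EXPLORE$(P,A)$ afresh for $2^eN^2K\lceil\log_2K\rceil$ rounds.
7. Announce whether you are ready, by GOSSIP among $P$ on $A\cap[M]$. You are *successful* if all tokens you hold say "ready".
8. If you are successful and $M<K$, run TRAIN$(d)$.
9. If you are successful, run GALE-SHAPLEY on $A$ (Appendix A). Otherwise, pull the first arm of $A$ for those $N^2$ rounds.
10. By GOSSIP among $P$ on $A\cap[M]$, announce your end arm if successful, and 0 otherwise. If successful, pull that arm until round $T$. Otherwise, delete the announced arms from $A$ and their owners from $P$.

The algorithm is cut off at round $T$. A player who cannot follow an instruction pulls arm 1; this happens only outside the good event of our analysis. The subroutines are as follows.

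**ROUND-ROBIN$(M)$.** For $t=1,\dots,B$, player $j$ pulls arm $1+((j+t)\bmod M)$. There are no conflicts if everyone uses $K$. There are also none if players use different widths from $\mathcal M$, because their arms differ modulo $N$. In either case, a player using $M$ meets each arm of $[M]$ at least $d(M)$ times.

**GOSSIP$(P,A,x_j)$.** Let $p=|P|\le a=|A|$, and number $P$ and $A$ from zero. Each player starts with a *token* containing her index and her value $x_j\in\{0,\dots,K+1\}$, encoded in $b=O(\log K)$ bits. There are $2p$ steps. At the start of a step, each player picks a token that she holds and has not picked before, if there is one.

For each $c\in\mathbb Z_p$, the pairs $\{i,i'\}$ with $i\ne i'$ and $i+i'\equiv c\pmod p$ are disjoint. A step has one round for every combination of $c$, a direction within the pairs, a position $\ell\in[b]$, a value $v\in\{0,1\}$ and a shift $z\in\mathbb Z_a$. In that round:

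- Player $i$'s *home* is arm $(i+z)\bmod a$.
- A sender whose picked token has bit $\ell$ equal to $v$ pulls her receiver's home. Every other player pulls her own home.
- A rejected receiver records that bit $\ell$ of her sender's token is $v$.

A receiver acquires the token if she records all its bits during the step. The call lasts $8p^2ab=O(N^2a\log K)$ rounds.

**VOTE$(M,q_j)$.** All players gossip their values $q_j$ on $[M]$. A player is *convinced* if, for some $q\in[N]$, she holds at least $q$ tokens with values at most $q$. The players then gossip on $[M]$ whether they are convinced. The vote passes for a player if all tokens she holds, including her own, say "convinced".

**EXPLORE$(P,A)$.** Let $p=|P|$ and $S=A$. In stage $\ell=1,2,\dots$, put $\varepsilon_\ell=2^{-\ell}$ and $n_\ell=\lceil8\log T/\varepsilon_\ell^2\rceil$.

- Pull a uniformly random arm of $S$ in each of $6|S|n_\ell$ rounds. Estimate each arm by the mean of its first $n_\ell$ rewards in the stage, or by zero if there are fewer.
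- Delete from $S$ all arms whose estimates are more than $2\varepsilon_\ell$ below the $p$-th largest estimate.
- If $|S|=p$ and its estimates are pairwise more than $2\varepsilon_\ell$ apart, become *ready*. Your *list* is $S$ in decreasing estimated order, followed by $A\setminus S$ in any order. Keep pulling uniformly from $S$ until the call ends.

**TRAIN$(d)$.** The players maintain a common set $X$ of arms, initially empty. Each player may hold one *claim* on an arm, and announces one *anchor* arm per batch. Announcements use GOSSIP on $[M]$. Batch $i=1,\dots,L$ has three parts.

(a) *Claim.* Players without a claim run GALE-SHAPLEY on their lists restricted to $[K]\setminus X$, and claim their end arms. Meanwhile, the others pull their claims. Everyone announces her claim, and the new arms are added to $X$.

(b) *Train and share.* Let $y=2^{i-1}$. Choose the lexicographically first sequence of $y$ matchings that assign players to their own earlier anchors and cover each player at least $y-1$ times. Number the matchings and the new arms from zero. For $t=1,\dots,Nd$, player $j$ pulls new arm $(j+t)\bmod N$ if it exists. Otherwise, she pulls her arm in matching $t\bmod y$. If she has neither, she pulls the first arm outside $X$.

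(c) *Try.* Everyone runs GALE-SHAPLEY from the top of her list, except that a player who reaches an arm outside $X$ *stalls*: she stays there and ignores rejections. A stalled player announces her claim as her anchor. Every other player announces her end arm. A claim expires if anyone announces it as an anchor.

### 3.3 REGRET ANALYSIS

**Theorem 1.** *Suppose that (1) holds, the arms are $R$-rational and every player runs Algorithm 1. Let*
$$\Phi=N+\frac Kh+RD^2\min\{K,\ m+\lambda N\},\qquad \rho=\lceil L/\lambda\rceil.$$
*There is an absolute constant $C$ such that, for every player $j$ and arm $k$,*
$$\overline R_j(T)\le C\,\frac{\Phi\log T+\rho K\log K}{\Delta^2},\qquad \underline R^a_k(T)\le C\rho\,\frac{\Phi\log T+K\log K}{\Delta^2}.$$

The choice $\lambda=2$ gives the optimal player rate stated in the abstract. The choice $\lambda=L$ gives $\rho=1$, and both sides then have regret
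$$O\Big(\frac{(N+K/h+RD^2\min\{K,m+N\log N\})\log T+K\log K}{\Delta^2}\Big).$$
Since $T\ge K$, this last bound is never of larger order than Theorem 1 of Zhang and Fang [2024]. It also avoids the additive term of order $N^3K$ in that theorem.

*Proof Sketch.* With high probability, every vote is unanimous, and a passing vote certifies $d\ge\tau$. A vote is likely to pass once $B$ is of order $((K/h+RD^2\min\{K,m+\lambda N\})\log T+K\log K)/\Delta^2$. Learning the lists takes $O(N\log T/\Delta^2)$ rounds.

In TRAIN, every set $Y$ of players has at least $(1-2^{-i})|Y|$ distinct anchors after $i$ batches. Each anchor is at least as good for its player as her optimal stable arm. Hall's theorem then supplies the sharing schedule, and each player loses $O(Nd)=O(B)$ during training. Appendix B gives the complete proof. □

**Remark 1.** If winning players are observed, a receiver can read each bit by checking whether her sender left home. Every GOSSIP then delivers all tokens, and the same proof gives Theorem 1 on every market with $h$ replaced by $N$ and $m$ by 1.

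## 4 MATCHING LOWER BOUNDS

Fix $N,K,R,D$. Let $\mathcal C(h,m)$ be the class of markets that satisfy (1), have top-tier size at least $h$ and have connectivity index at most $m$. We consider all pairs with $h=N$ and $2\le m\le K$, or with $1\le h\le N$ and $m=K$. Every market has such a pair.

Players' strategies are *consistent* on a class if $\max_j\overline R_j(T)\le T^{o(1)}$ for each fixed market in the class and all $R$-rational arm strategies. Algorithm 1 is consistent on every class. In this section, strategies may also use $h$, $m$, distinct player labels and shared randomness.

**Theorem 2.** *Let $3\le N\le K$ and $0<\Delta\le\min\{1/(4K),D/N\}$. For any strategies consistent on $\mathcal C(h,m)$, there are $R$-rational arms and a market in $\mathcal C(h,m)$, with $\Delta_j=\Delta$ for all $j$, such that*
$$\limsup_{T\to\infty}\frac{\max_j\overline R_j(T)}{\log T}\ge c\,\frac{N+K/h+RD^2(N+m)}{\Delta^2},$$
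*where $c>0$ is an absolute constant.*

The proof uses the freedom that Definition 1 gives to untrained arms. The term $K/N$ does not need that freedom. By an *empirical-leader arm* we mean one that accepts the lowest-labeled candidate it has never met, if there is one, and otherwise a candidate with the highest empirical mean.

**Theorem 3.** *Let $N$ and $\Delta$ be as in Theorem 2, and let $K\ge4N$. Suppose that all arms are empirical-leader arms and that players may share all their observations. If $\max_j\overline R_j(T)\le T^{o(1)}$ on every market satisfying (1), then some such market with minimum player gap $\Delta$ has*
$$\limsup_{T\to\infty}\frac{\max_j\overline R_j(T)}{\log T}\ge\frac{K}{10N\Delta^2}.$$

Since $K\le2/\Delta$, the one-sided bound of Kong et al. [2024] is $O(N^2\log T/\Delta^2)$. Theorem 3 thus separates the two settings by a factor that grows without bound with $K/N^3$. Both theorems are proved in Appendix C.

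## 5 CONCLUSION

We determined, up to absolute constants, the optimal coefficient of $\log T$ in the player-optimal regret of decentralized two-sided learning with rational arms. Disagreement among the arms lets players pool their evidence and restrict training to a few arms. We do not claim that the arm-side bound or the term independent of $T$ is optimal. Particular arm algorithms may also need less training than the worst case allowed by Definition 1.

## A GALE-SHAPLEY WITH UNTRAINED ARMS

GALE-SHAPLEY lasts $N^2$ rounds. In each round, a participating player pulls the first arm on her list that has not rejected her during the call. Her *end arm* is the arm she pulls in the last round.

**Lemma 1.** *Suppose that $p\le N$ players run GALE-SHAPLEY on a common set of at least $p$ arms, and that any arm pulled by one of them accepts one of them. However the arms choose, the end arms are distinct, and every arm these players pull is an end arm.*

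*Proof.* An accepted player pulls the same arm again, so an arm that has been pulled stays occupied. A player cannot be rejected by $p$ arms, since these would hold $p$ other players. There are therefore at most $p(p-1)<N^2$ rejections. Some round has no rejection, and nothing changes afterwards. □

**Lemma 2** [Gale and Shapley, 1962, McVitie and Wilson, 1971]. *In player-proposing deferred acceptance with the true preferences and any order of proposals, no player $j$ is rejected by $\mu(j)$, and the outcome is $\mu$.*

By stability, every arm that $j$ prefers to $\mu(j)$ is matched in $\mu$. This gives the following consequence.

> (GS) In any partial run of deferred acceptance, every arm to which $j$ proposes is matched in $\mu$ and is at least as good for her as $\mu(j)$. In a market with $p$ players, only the first $p$ entries of each list are used.

## B REGRET PROOF

All pathwise statements concern the part of the execution within the horizon. We repeatedly use the bound $2e^{-nx^2/2}$ on the probability that the mean of $n$ independent 1-subgaussian samples has error at least $x$.

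**Lemma 3.** *Suppose that the players in $P$ run GOSSIP on $A$ together, while all others pull arms outside $A$. Consider the influence graphs restricted to $P$.*

1. *However the arms choose, every token a player holds is the initial token of some player.*
2. *On $\mathcal E^a$, if the arms of $A'\subseteq A$ are trained at the start, every player acquires the tokens of all players upstream of her in $G(A')$.*
3. *If $A'=A$ in part 2, she acquires no other tokens.*

*Proof.* Homes are distinct and pairs are disjoint. A receiver can therefore conflict only with her own sender, and only when the bit under test equals $v$. This proves part 1.

Over the shifts, each bit is tested on every arm of $A$. Thus a token picked by $i$ reaches $j$ in that step whenever $i\to j$ in $G(A')$. If $A'=A$, it reaches $j$ only if this edge exists, which proves part 3.

For part 2, take a path $v_0,\dots,v_l$ in $G(A')$ with $l<p$. We claim that after step $t+x$, player $v_x$ has picked either $v_0$'s token or at least $t$ tokens. This is immediate if $t=0$ or $x=0$. Otherwise, use induction on $t+x$. After step $t+x-1$, the claim for $(t,x-1)$ shows that $v_x$ holds $v_0$'s token or at least $t$ tokens. The claim for $(t-1,x)$ shows that she has picked $v_0$'s token or at least $t-1$ tokens. If the claim for $(t,x)$ does not already hold, she has an unpicked token and picks her $t$-th token in the next step.

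There are only $p$ tokens, so taking $t=p$ and $x=l$ proves part 2. □

For the analysis, draw in advance the rewards used in line 1, separately for every epoch, player and arm. This defines the gaps $g_j$ for all epochs, independently across players and epochs. They equal the gaps that the players compute as long as the players remain synchronized.

Let $\mathcal F$ be the event that, for every epoch $r\le T$ and every $q\in[N]$, fewer than $q$ players satisfy $g_j\ge\Delta_j+s(q)$.

**Lemma 4.** *$\Pr[\neg\mathcal E^a]\le2KN/T$ and $\Pr[\neg\mathcal F]\le N/T^2$.*

*Proof.* Each pair and sample count violates $\mathcal E^a$ with probability at most $2T^{-2}$. A union bound gives the first claim.

For player $j$, fix two arms whose utilities differ by $\Delta_j$, and let $Z_j$ be the error in their estimated difference. Then $g_j\le\Delta_j+|Z_j|$, and $Z_j$ is $\sqrt{2/n}$-subgaussian. Hence
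$$\Pr[g_j\ge\Delta_j+s(q)]\le2e^{-ns(q)^2/4}=T^{-3/q}/N.$$
By independence, at least $q$ players satisfy this inequality with probability at most $\binom Nq(T^{-3/q}/N)^q\le T^{-3}$. Sum over $q$ and $r$. □

**Lemma 5.** *On $\mathcal E^a\cap\mathcal F$, every vote has the same outcome for all players. If a vote of width $M$ passes, then $d(M)\ge\tau$ and the arms of $[M]$ are trained. If also $M<K$, then $G([M])$ is strongly connected.*

*Proof.* We use induction over the votes, so the players are synchronized before the current vote. If nobody is convinced, it fails for everyone.

Suppose that someone is convinced. By Lemma 3(1), there is a $q$ such that at least $q$ players have $g_j\ge\theta(M)+s(q)$. On $\mathcal F$, one of them has $\Delta_j>\theta(M)$. Equations (1) and (2) give $d(M)\ge\tau$.

If $M=K$, line 1 has therefore trained all arms. If $M<K$, the only submitted values are $N$ and $N+1$, so $q=N$. Then every player has $M'_j=M$, and line 4 has trained $[M]$.

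In both cases, Lemma 3(2,3) applies to both exchanges of the vote. Members of the top tier of $G([M])$ hold exactly that tier's tokens, and every other player holds a superset of them. If those tokens are convincing, everyone is convinced and the vote passes for everyone. Otherwise, everyone receives an "unconvinced" token and it fails for everyone.

Finally, for $M<K$ a convincing set contains $N$ tokens. A passing vote thus implies that the top tier contains all players. □

Let $W=\min\{K,m+\lambda N\}$. Call an epoch *large* if
$$n\Delta^2\ge128\log(8K^2)+\frac{192\log T}{h}\quad\text{and}\quad B\Delta^2\ge64WRD^2\log T.$$
Call it *accurate* if all $NK$ empirical means from line 1 have error at most $\Delta/8$. Let $\hat r$ be the first large and accurate epoch.

**Lemma 6.** *On $\mathcal E^a\cap\mathcal F$, Phase 2 ends by epoch $\hat r$ and lasts $O(B_{\hat r})$ rounds. Moreover,*
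$$\mathbb E B_{\hat r}=O\Big(\frac{(K/h+RD^2W)\log T+K\log K}{\Delta^2}\Big).$$

*Proof.* Consider a large and accurate epoch. Using $d(M)\ge B/(2M)$, we have
$$\tfrac34\Delta\le g_j\le\tfrac54\Delta_j,\qquad s(h)\le\tfrac\Delta4,\qquad \theta(M)\le\tfrac\Delta4\ \text{ for }M\le\min\{K,2W\}.$$

*Case $K\le2W$.* Since $\theta(K)\le\Delta\le D\Delta^a$, line 1 trains all arms. Every player has $q_j\le h$ and receives at least the $h$ tokens of the top tier. The vote in line 2 passes.

*Case $K>2W$.* Then $W=m+\lambda N$ and $m<K$, so $G([m])$ is strongly connected and $h=N$. Let $M^*$ be the smallest number of the form $2^i\lambda N$, $i\ge0$, that is at least $m$. We have $M^*\le\max\{\lambda N,2m\}\le2W<K$, so $M^*\in\mathcal M$.

Suppose that line 3 is reached. Since $g_j\ge2\theta(M^*)$, each player chooses $M_j\ge M^*$ with
$$\theta(M_j)\le g_j/2\le\Delta_j\le D\Delta^a.$$
By (2), line 3 trains $[M^*]$. The exchange in line 4 then delivers all tokens, so everyone obtains $M'_j=M:=\min_iM_i\ge M^*$. Both $\theta(M)$ and $s(N)$ are at most $g_j/2$. Every player therefore submits $N$ in the vote of width $M$, and all tokens are delivered. This vote passes unless an earlier one has passed.

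An epoch lasts $3B+O(N^2K\log K)=O(B)$ rounds at most, because $\sum_{M\in\mathcal M}M<2K$. The budgets double, which proves the duration bound.

Let $r^*$ be the first large epoch. Each large epoch is inaccurate with probability at most $2NKe^{-n\Delta^2/128}\le1/4$, independently of the others. Therefore
$$\mathbb EB_{\hat r}\le B_{r^*}\sum_{i\ge0}2^i4^{-i}=2B_{r^*}.$$
The claimed bound follows from the definition of a large epoch and $B_1=O(N^2K\log K)=O(K\log K/\Delta^2)$. □

A call to EXPLORE$(P,A)$ is *proper* if the players in $P$ start it together and all other players stay outside $A$.

**Lemma 7.** *There is an event $\mathcal H$ with $\Pr[\neg\mathcal H]\le3NK/T^3$ on which the following holds in every proper call. The first $p=|P|$ entries of each ready player's list are her best $p$ arms of $A$, in order. Every player is ready after $O(N\log T/\Delta^2)$ rounds, if the call lasts that long.*

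*Proof.* Every player's set $S$ always has at least $p$ arms. Conditional on the past, a player is therefore alone on any given arm of her set with probability at least
$$\frac1{|S|}\Big(1-\frac1p\Big)^{p-1}\ge\frac1{3|S|},$$
where the second factor is 1 if $p=1$.

Her number of rewards from that arm in stage $\ell$ dominates a binomial variable with mean $2n_\ell$. It is below $n_\ell$ with probability at most $e^{-n_\ell/4}\le T^{-8}$. The mean of the first $n_\ell$ rewards has error above $\varepsilon_\ell$ with probability at most $2T^{-4}$. Each player completes at most $T$ stages in total. A union bound gives an event $\mathcal H$ on which every estimate in a completed stage of a proper call has error at most $\varepsilon_\ell$.

Work on $\mathcal H$, and let $u$ be the player's $p$-th largest utility in $A$. As long as her best $p$ arms remain in $S$, the $p$-th largest estimate is within $\varepsilon_\ell$ of $u$. Hence those arms are never deleted, and the readiness test certifies their order.

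An arm that survives stage $\ell$ has utility at least $u-4\varepsilon_\ell$. Utilities are at least $\Delta$ apart, so stage $\ell$ starts with $|S|\le p+8\varepsilon_\ell/\Delta$. This also holds for $\ell=1$, since $K\le2/\Delta$.

The player is ready by the first stage with $4\varepsilon_\ell<\Delta$, and that stage has $\varepsilon_\ell\ge\Delta/8$. The total length is at most
$$\sum_{\ell:\ \varepsilon_\ell\ge\Delta/8}6\Big(p+\frac{8\varepsilon_\ell}{\Delta}\Big)\frac{9\log T}{\varepsilon_\ell^2}=O\Big(\frac{N\log T}{\Delta^2}\Big).\qquad\square$$

**Lemma 8.** *Suppose that $\mathcal E^a$ holds, $K>2N$ and $d\ge\tau$. Suppose also that all players start TRAIN$(d)$ together, the first $N$ entries of their lists are correct, and every announcement reaches everyone. Then TRAIN is well defined and trains every arm matched in $\mu$. Over all executions of part (b), each player $j$ has at most $6Nd$ rounds in which she is not matched to an arm at least as good as $\mu(j)$.*

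*Proof.* For a set $Y$ of players, let $Z_i(Y)$ be the set of anchors that its members announce in batches $1,\dots,i$, with $Z_0(Y)=\emptyset$. We prove by induction that after batch $i$:

1. Every arm of $X$ is trained, and $|X|\le2N$.
2. Every anchor of player $j$ lies in $X$, is matched in $\mu$, and is at least as good for her as $\mu(j)$.
3. $|Z_i(Y)|\ge(1-2^{-i})|Y|$ for every $Y$.

These statements hold for $i=0$. Consider batch $i\ge1$.

*Part (a).* Each arm of $X$ is a current claim or an expired claim. Expired claims are anchors, so statement 2 bounds their number by $N$. If $p$ players lack a claim, then $|X|\le2N-p$, and more than $p$ arms remain outside $X$.

By Lemma 1, these players obtain distinct new claims, so $|X|\le2N$ afterwards. The same lemma shows that every arm listed above a player's new claim now belongs to $X$. This property persists as $X$ grows.

No current claim is an earlier anchor. Indeed, an old claim would have expired on becoming an anchor, and the new claims were outside $X$.

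*Part (b).* Statement 3 for batch $i-1$ gives $y|Z_{i-1}(Y)|\ge(y-1)|Y|$ for all $Y$. Take $y-1$ copies of each player and $y$ copies of each arm, and join each player's copies to the copies of her anchors. By Hall's theorem, some matching covers all player copies.

Merging the copies gives a bipartite multigraph with player degrees $y-1$ and arm degrees at most $y$. By Kőnig's edge-coloring theorem, it is a union of $y$ matchings. Thus the required sequence exists, and all players compute the same one.

Earlier anchors, new arms and the first arm outside $X$ form three disjoint groups. Conflicts can occur only on that last arm. Each player meets each new arm $d$ times, which proves statement 1.

*Part (c).* All rejections that players act on come from trained arms. The trial is therefore a partial run of true deferred acceptance. By (GS), it has at most $N(N-1)$ such rejections, so the players who do not stall finish on distinct arms of $X$.

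A player's claim precedes every arm outside $X$ on her list. A stalled player has therefore already proposed to her claim. Every new anchor is thus an arm of $X$ to which its player proposed, and (GS) gives statement 2.

Suppose that $f$ members of $Y$ stall. The other members have distinct anchors. The stalled members' anchors are distinct claims that were not anchors before. These two observations give
$$|Z_i(Y)|\ge|Y|-f,\qquad |Z_i(Y)|\ge|Z_{i-1}(Y)|+f.$$
Adding them yields $2|Z_i(Y)|\ge|Y|+|Z_{i-1}(Y)|$, which proves statement 3.

Since $2^L>N$, there are $N$ distinct anchors after batch $L$. By statements 1 and 2, they are exactly the arms matched in $\mu$, and they are trained.

Finally, each player spends at most $2Nd$ rounds of part (b) on new arms. In batch $i$, the current matching omits her in at most $\lceil Nd/y\rceil\le2Nd/y$ rounds, because $y\le N$. These counts sum to at most $4Nd$. In all other rounds of part (b), she is matched to one of her anchors. □

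**Lemma 9.** *On $\mathcal E^a\cap\mathcal F\cap\mathcal H$, every player who commits in line 10 commits to her arm in $\mu$. Excluding TRAIN, Phase 3 takes $O((N\log T+K\log K)/\Delta^2)$ rounds before everyone has committed.*

*Proof.* By Lemma 5, all players enter Phase 3 together, with the same $M$ and the same $d\ge\tau$.

*Case $M<K$.* All announcements reach everyone, so either nobody or everybody is successful. In the latter event, the lists are correct by Lemma 7, and Lemma 8 applies because $K>M\ge2N$. By induction over the rounds of line 9 and (GS), every proposal goes to an arm matched in $\mu$. These arms are trained, so line 9 is true deferred acceptance and ends at $\mu$.

*Case $M=K$.* All arms are trained. We maintain the following invariant: the remaining players agree on $(P,A)$; committed players occupy their arms in $\mu$, outside $A$; and $\mu$ restricted to $P$ is player-optimal in the market $(P,A)$. In particular, each call to EXPLORE is proper.

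Let $Q$ be the set of successful players. By Lemma 3, a player is in $Q$ exactly when everyone upstream of her in $G(A)$, restricted to $P$, is ready. There is therefore no edge from $P\setminus Q$ into $Q$. Every arm of $A$ ranks all of $Q$ above all of $P\setminus Q$.

Unsuccessful players consequently do not affect $Q$ in line 9. That line is the beginning of a run of deferred acceptance on $(P,A)$ in which the members of $Q$ propose first. No later proposal can displace them. By Lemma 2, their end arms are their arms in $\mu$, and the rest of the run is deferred acceptance on $(P\setminus Q,A\setminus\mu(Q))$.

Every member of $Q$ has an edge to every remaining player. All remaining players thus make the same update in line 10, and the invariant is preserved.

In both cases, iteration $e$ lasts $O(2^eN^2K\log K)$ rounds apart from TRAIN. By Lemma 7, everyone is successful once the exploration budget reaches a constant multiple of $N\log T/\Delta^2$. Summing the doubling budgets gives $O(N\log T/\Delta^2+N^2K\log K)$, and $N\le2/\Delta$ finishes the proof. □

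*Proof of Theorem 1.* Regret is the expected sum of the per-round differences in utility, each of which is at most one. By Lemmas 4 and 7, the complement of $\mathcal E^a\cap\mathcal F\cap\mathcal H$ contributes $O(KN)=O(1/\Delta^2)$.

On the good event, nobody incurs regret after all players have committed. By Lemmas 6 and 9, the number of earlier rounds outside TRAIN is
$$O\Big(B_{\hat r}+\frac{N\log T+K\log K}{\Delta^2}\Big).$$

TRAIN is called at most once, and only if $\lambda N\le M<K$. In that case $Nd\le B_{\hat r}/\lambda$ and $LN\le\rho K$. Parts (a) and (c) take
$$O(LN^2K\log K)=O(\rho K^3\log K)=O(\rho K\log K/\Delta^2)$$
rounds. Part (b) costs a player at most $6Nd\le3B_{\hat r}$ by Lemma 8. It costs an arm at most its duration, $LNd\le\rho B_{\hat r}$. Taking expectations and applying Lemma 6 proves both bounds. □

## C OMITTED PROOFS IN SECTION 4

Players' rewards are Gaussian with unit variance. Unless stated otherwise, arms' rewards are noiseless, and an arm values its $i$-th ranked player at $(N-i)\Delta/D$. Then (1) holds whenever all $\Delta_j=\Delta$, and $\tau=RD^2\log T/\Delta^2$.

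Let $\pi_x$ be the ranking $2\succ\dots\succ x\succ1\succ x+1\succ\dots\succ N$, so that $\pi_1$ is the order of the labels. If arm 2 uses $\pi_x$ and all other arms use $\pi_1$, the top tier is $[x]$. For $x=N$, the connectivity index is 2.

An arm that always follows its true ranking is $R$-rational. So is a *slow* arm, which follows a fixed default ranking until it is trained and its true ranking afterwards.

Let $n_{jk}$ count the matches of player $j$ with arm $k$. We use two standard facts [Lattimore and Szepesvári, 2020, Chapters 14–15]. Suppose that two laws of a history differ only by shifts $\delta_{jk}$ in the Gaussian reward means. Then the divergence decomposition and data processing give, for every event $H$ of that history,
$$\frac12\sum_{j,k}\delta_{jk}^2\,\mathbb E_{\mathbb P}[n_{jk}]=\mathrm{KL}(\mathbb P,\mathbb P')\ge\mathbb P(H)\log\frac1{\mathbb P'(H)}-\log2.\tag{3}$$

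The next three lemmas assume the hypotheses of Theorem 2. The first adapts the construction of Sankararaman et al. [2021] to our classes.

**Lemma 10.** *Some market in $\mathcal C(N,2)\subseteq\mathcal C(h,m)$ with all $\Delta_j=\Delta$ has $\overline R_N(T)\ge(1-o(1))(N-1)\log T/(4\Delta^2)$.*

*Proof.* Arm 2 uses $\pi_N$, the others use $\pi_1$, and all follow their true rankings. Set $u_{jj}=3/4$ for all $j$, and $u_{jN}=3/4-\Delta$ for $j<N$. Give each player's remaining arms the utilities $0,\Delta,2\Delta,\dots$, all at most $1/4$. Then $\mu(j)=j$, which is player $j$'s favorite arm.

Fix $j<N$ and raise $u_{jN}$ to $3/4+\Delta$. The new market is in the same class. In deferred acceptance, $j$ displaces player $N$ from arm $N$. Player $N$ displaces nobody, since each arm $k<N$ prefers player $k$ to her. So arm $N$ is now both $j$'s favorite and her optimal stable arm.

Let $H=\{n_{jj}>T/2\}$. Consistency gives $\mathbb P(H)\to1$ in the original market and $\mathbb P'(H)\le T^{-1+o(1)}$ in the new one. By (3), $\mathbb E n_{jN}\ge(1-o(1))\log T/(2\Delta^2)$.

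In the original market, player $N$ never has negative regret in a round. She loses at least $1/2$ whenever another player holds arm $N$. Summing over $j<N$ proves the lemma. □

**Lemma 11.** *If $K\ge4N$, some market in $\mathcal C(h,m)$ with all $\Delta_j=\Delta$ has $\limsup_T\max_j\overline R_j(T)/\log T\ge\Lambda:=K/(10h\Delta^2)$.*

*Proof.* Arm 2 uses $\pi_h$, the others use $\pi_1$, and all follow their true rankings. All players have the utilities
$$u_{jk}=1-(k-1)\Delta\ge\tfrac34\quad(k\le h),\qquad u_{jk}=(K-k)\Delta\le\tfrac14\quad(k>h).$$
Then $\mu$ matches the players $[h]$ to the arms $[h]$, and $\mu(1)=1$. Denote the law of the execution by $\mathbb P$. Suppose for contradiction that $\max_j\overline R_j(T)\le\Lambda\log T$ for all large $T$.

*Rarely sampled arms.* If $x$ players of $[h]$ are not matched within $[h]$ in a round, the total regret of the players $[h]$ in that round is at least $x/2$. Hence
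$$\sum_{j\le h}\sum_{k>h}\mathbb En_{jk}\le2h\Lambda\log T.$$
For $j\le h$, let $k_j$ minimize $\mathbb En_{jk}$ over $k\in\{h+2,\dots,K\}$. This set has at least $K/2$ elements, so
$$\frac{\Delta^2}2\sum_{j\le h}\mathbb En_{jk_j}\le\frac{2h\Lambda\Delta^2}{K}\log T=\frac{\log T}5.\tag{4}$$
For $j>h$, put $k_j=K$.

Let $Z$ count the rounds in which player 1 is not matched to arm 1. Each such round costs her at least $\Delta$. With $z=2\Lambda\log T/\Delta$, Markov's inequality shows that $H=\{Z<z\}$ has $\mathbb P(H)\ge1/2$.

*The alternative market.* Fix $\eta\in(0,\Delta)$, independent of $T$, with $RD^2/\eta^2\ge2\Lambda/\Delta$. Raise each $u_{jk_j}$ by $\Delta-\eta$, so that every player's minimum gap becomes $\eta$. Exchange players 1 and 2 in every arm's ranking, and space the arms' utilities by $\eta/D$. This market belongs to $\mathcal C(h,m)$, and its training threshold is $RD^2\log T/\eta^2\ge z$. Make all its arms slow, with their original rankings as defaults. Denote the resulting law by $\mathbb P'$.

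Player 2 and arm 1 now rank each other first. On $H$, they are matched in fewer than $z$ rounds, so her regret is at least $\Delta(T-z)\mathbb P'(H)$. There are only finitely many choices of $(k_j)$, and consistency applies to each. Therefore
$$\mathbb P'(H)\le T^{-1+o(1)}.\tag{5}$$

*Change of measure.* Let $\mathbb P''$ be the law with the modified player rewards and with arms that follow their original rankings forever. While the running value of $Z$ is below $z$, no arm of the alternative market is trained. Indeed, arm 1 has fewer than $z$ matches with player 2, and every other arm has fewer than $z$ matches with player 1. Coupling the two executions therefore gives $\mathbb P''(H)=\mathbb P'(H)$.

Under both $\mathbb P$ and $\mathbb P''$, every arm favors $[h]$ over all other players. The acceptances of the players $[h]$ thus depend only on their own pulls, through the same rule under both laws. Their joint history, including any shared randomness, determines $H$. Applying (3) to this history and using (4) and (5), we get
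$$\frac{\log T}5\ge\frac12\log\frac1{\mathbb P''(H)}-\log2\ge\Big(\frac12-o(1)\Big)\log T,$$
which is a contradiction. □

**Lemma 12.** *There is a finite family of markets in $\mathcal C(N,m)\subseteq\mathcal C(h,m)$, with all $\Delta_j=\Delta$ and with $R$-rational arms, such that for every $T$ some player in some member has regret at least $\min\{T,(N+m)\tau\}/16$.*

*Proof.* For $k\in\{2,\dots,m\}$ and $w\in\{2,3\}$, define a market $\nu_{k,w}$ as follows.

- All arms other than $k$ have ranking $\pi_1$ and follow it.
- Arm $k$ ranks $w$ first, the other member of $\{2,3\}$ second, then $4,\dots,N$, and player 1 last. It is slow, with default ranking $\pi_1$.
- Players 2 and 3 have favorite arm $k$, and all other players have favorite arm 1. Each player values her favorite at 1 and the other arms, in label order, at $0,\Delta,\dots,(K-2)\Delta$.

The graph $G([k])$ contains the cycle $1\to2\to\dots\to N\to1$, so the market is in $\mathcal C(N,m)$. Mutual first choices give $\mu(1)=1$ and $\mu(w)=k$. Players 1 and $w$ never have negative regret in a round, and each loses at least $1/2$ when not matched to her favorite. Let $V$ be the largest regret over all players and all markets in the family.

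Let $\sigma$ be the round at whose end arm $k$ becomes trained, or $\infty$ if this does not happen by round $T$. Then $\sigma\ge N\tau$. The executions in $\nu_{k,2}$ and $\nu_{k,3}$ can be coupled to agree through round $\min\{\sigma,T\}$. Write $\mathbb P_k$ for their common law up to that round. In each such round, at least one of players 2 and 3 is not matched to $k$. Adding player 2's regret in $\nu_{k,2}$ and player 3's regret in $\nu_{k,3}$ gives
$$V\ge\tfrac14\mathbb E_k\min\{\sigma,T\}\ge\tfrac14\max\big\{\min\{N\tau,T\},\ T\,\mathbb P_k(\sigma>T)\big\}.\tag{6}$$

Now simulate player 1 for $T$ rounds with every pull accepted. The law of this simulation does not depend on $k$ or $w$. Order the arms $2,\dots,m$ by the time of their $\lceil\tau\rceil$-th pull, placing arms with fewer pulls last. Let $\mathrm{pos}(k)$ be the position of arm $k$. The positions average $m/2$, so some $k$ has $\mathbb E\,\mathrm{pos}(k)\ge m/2$.

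In $\nu_{k,2}$, player 1 is always accepted through round $\sigma$. Her history can therefore be coupled with the simulation until then. If $\sigma\le T$, she has pulled arm $k$ at least $\lceil\tau\rceil$ times by round $\sigma$. She has then made at least $\tau\,\mathrm{pos}(k)$ pulls outside arm 1. Hence
$$V\ge\frac\tau2\Big(\frac m2-m\,\mathbb P_k(\sigma>T)\Big).$$
If $\mathbb P_k(\sigma>T)\le1/4$, this gives $V\ge m\tau/8$. Otherwise, (6) gives $V\ge T/16$. Combining this with $V\ge\min\{N\tau,T\}/4$ proves the lemma. □

*Proof of Theorem 2.* The family in Lemma 12 is finite, so one of its markets has regret at least $(N+m)\tau/16$ for infinitely many $T$. Lemmas 10–12 thus give the lower bounds
$$\frac{N-1}{4\Delta^2},\qquad \frac{K}{10h\Delta^2}\ \ (\text{if }K\ge4N),\qquad \frac{RD^2(N+m)}{16\Delta^2}$$
on the limit superior. If $K<4N$, then $K/h<4N$, so the first bound covers the term $K/h$. Choose the market that gives the largest applicable bound. □

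*Proof of Theorem 3.* Follow the proof of Lemma 11 with $h=N$ and with empirical-leader arms. Inequality (4) and the bound $\mathbb P(H)\ge1/2$ use only the assumed regret bound, so they still hold.

Choose $\eta\in(0,\Delta)$, independent of $T$, so small that $\epsilon=\eta/D<1/2$ and $(1-2\epsilon)^{\lceil z\rceil}\ge T^{-1/2}$ for all large $T$. This is possible because $z$ is a constant multiple of $\log T$. Modify the players' utilities as in Lemma 11.

On the arm side, change only arm 1's reward from player 2. With $x=u^a_{11}$, let this reward be $x-\epsilon$ with probability $1-2\epsilon$, and $x-\epsilon+1$ otherwise. It is 1-subgaussian and has mean $x+\epsilon\le N\Delta/D\le1$. The new market has $\Delta^a=\epsilon$ and all player gaps equal to $\eta$, so it satisfies (1). Player 2 and arm 1 rank each other first, so (5) holds for its law $\mathbb P'$.

Let $\mathbb P''$ be the law with the modified player rewards and the original arm rewards. Let $J$ be the event that arm 1's first $\lceil z\rceil$ rewards from player 2, drawn in advance, all equal $x-\epsilon$. This event is independent of the players' rewards and randomization.

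The value $x-\epsilon$ lies between arm 1's rewards from players 1 and 3. On $J$, every arm therefore makes the same comparisons under $\mathbb P'$ and $\mathbb P''$ as long as the running value of $Z$ is below $z$. It follows that $\mathbb P'(H)\ge T^{-1/2}\,\mathbb P''(H)$, and hence $\mathbb P''(H)\le T^{-1/2+o(1)}$.

Apply (3) to $\mathbb P$ and $\mathbb P''$ on the joint history of all players, which permits any sharing of observations. Together with (4), this gives $\frac15\log T\ge(\frac14-o(1))\log T$, a contradiction. □
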